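\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cls}[1]{\mathsf{#1}}

\begin{document}

\title{The Complexity of Fair Repetitive Scheduling\\ with a Fixed Number of Client Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fair repetitive scheduling, $n$ clients each submit one job to a single machine on each of $q$ days, and the total cost of every client must stay below a common threshold. Koren, Pinedo and Shabtay proved weak NP-hardness for completion times on three days, and for waiting times and tardiness on two days. We determine when hardness survives if the clients belong to a fixed number of types. With a sufficiently large constant number of types and multiplicities written in binary, the problem is NEXP-complete on three days for completion times and waiting times. It is NEXP-complete on two days for lateness and tardiness, even if all processing times are bounded by a constant. When the clients are listed one by one, each of these restricted problems has a polynomial, or even a pseudo-polynomial, algorithm if and only if $\cls{E}=\cls{NE}$, and none is NP-hard unless $\cls{P}=\cls{NP}$. In contrast, the two-day waiting time problem is solvable in time polynomial in $n$ for every fixed number of types. Together with known algorithms, this classifies all four criteria for every number of days.
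\end{abstract}

\section{Introduction}
Many service systems face the same customers day after day. A customer who is served late on one day can be compensated on another, so it is natural to judge fairness by the cost accumulated over the whole horizon. This is the idea behind the fair repetitive scheduling model of Hermelin et al.~\cite{HMNPS}.

Such systems often offer only a few kinds of service, so that their many customers fall into a few types. In classical sequencing this usually removes the computational difficulty: a dynamic program only has to remember how many jobs of each type it has scheduled~\cite{Psa}. One might expect the same in the repetitive model, at least for two or three days.

In this paper we show that this expectation is mostly wrong. The constraint that links the jobs of a client lets distant parts of two schedules exchange information, and a constant number of client types then suffices to simulate a nondeterministic Turing machine. We identify, for each of the four standard criteria, the number of days at which this happens. For instances that list their clients one by one, our lower bounds assume $\cls{E}\neq\cls{NE}$, and we show that this assumption is necessary. For instances given by multiplicities in binary, they are unconditional.

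Section~\ref{sec:def} defines the problem, and Section~\ref{sec:rel} reviews earlier work and states our questions. Sections~\ref{sec:two} and~\ref{sec:three} contain the hardness proofs. Sections~\ref{sec:dp} and~\ref{sec:std} show where hardness ends, and Section~\ref{sec:sum} concludes.

\section{Problem Definition}\label{sec:def}
Client $j\in[n]$ has one job on each day $i\in[q]$, with processing time (or \emph{length}) $p_{ij}$ and, where relevant, due date $d_{ij}$. Both are nonnegative integers. A solution consists of one permutation of the jobs for each day, processed from time zero without idle time. Let $C_{ij}$ be the resulting completion times. The \emph{cost} $f_{ij}$ of a job is one of
\[
C_{ij},\qquad W_{ij}=C_{ij}-p_{ij},\qquad L_{ij}=C_{ij}-d_{ij},\qquad T_{ij}=\max\{0,L_{ij}\},
\]
namely its completion time, waiting time, lateness or tardiness. A solution is \emph{$K$-fair} if $\sum_i f_{ij}\le K$ for every client $j$. We write $1|rep|\max_j\sum_i f_{ij}$ for the problem of deciding whether a $K$-fair solution exists. Moving a job of length zero to the front of its day harms nobody, so we omit such jobs when we describe schedules.

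Two clients have the same \emph{type} if their data agree on every day. The \emph{standard encoding} of an instance lists all clients. The \emph{compact encoding} lists each type once, with its multiplicity in binary. Under the compact encoding the problem is in $\cls{NEXP}$, since one can expand the instance and guess a solution.

Recall that $\cls{E}$ and $\cls{NE}$ are deterministic and nondeterministic time $2^{O(m)}$ on inputs of length $m$. By padding, $\cls{P}=\cls{NP}$ implies $\cls{E}=\cls{NE}$, which in turn implies $\cls{EXP}=\cls{NEXP}$.

\section{Related Work and Research Questions}\label{sec:rel}
For $q=1$, all four criteria are solvable in polynomial time~\cite{Law}. Hermelin et al.~\cite{HMNPS} gave a polynomial algorithm for completion times on two days. They proved weak NP-hardness for completion and waiting times on four days and for lateness on two days, and strong NP-hardness when $q$ is part of the input. Approximation algorithms appear in~\cite{HSS,BMUW}.

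The closest work is that of Koren, Pinedo and Shabtay~\cite{KPS}. They proved weak NP-hardness for completion times on three days, and for waiting times and tardiness on two days. They asked whether these cases have pseudo-polynomial algorithms. Their reductions start from \textsc{Partition} and use one client type for each distinct number.

The two-day lateness problem is equivalent to the two-machine flow shop with minimum delays (see Corollary~\ref{cor:flow}). Yu, Hoogeveen and Lenstra~\cite{YHL} proved the latter strongly NP-hard with unit processing times, but the number of distinct delays is unbounded there. This leads to our first two questions.
\begin{itemize}
\item Question 1: Do the hard cases become polynomial, or at least pseudo-polynomial, when the number of client types is fixed?
\item Question 2: Under the compact encoding, do yes-instances at least have short certificates?
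\end{itemize}
Question 2 is a recurring issue in high-multiplicity scheduling~\cite{BCGK}. For comparison, with a fixed number of job types and the compact encoding, makespan minimization is polynomial on identical machines~\cite{GR} and NP-hard on related machines~\cite{KZ}. In the standard encoding both are polynomial.

In~\cite{KPS}, the hardness of two-day tardiness is a corollary of the hardness of two-day waiting time. This motivates our last question.
\begin{itemize}
\item Question 3: Are these two problems equally hard?
\end{itemize}

Our proofs borrow several ideas. Simulating a fixed machine by fixed local rules, with the input carried only by the size of the instance, follows Gottesman and Irani~\cite{GI}. Cutting the time axis into bins with enforcer jobs is classical~\cite{GJ}. Imposing a deadline through a job on a private day comes from the gadgets of~\cite{HMNPS}. The clients $x$ and $y$ in Section~\ref{sec:three} adapt the two special clients of~\cite{KPS}.

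\section{Hardness of $1|rep|\max_j\sum_i L_{ij}$ and $1|rep|\max_j\sum_i T_{ij}$ on two days}\label{sec:two}
We identify binary strings with positive integers by prefixing a $1$. Let $U$ be the set of integers $\nu$ that encode a nondeterministic machine, a word, and a time bound in binary, such that the machine accepts the word within the bound. Membership in $U$ is decidable in nondeterministic time $\nu^{O(1)}$. Every language in $\cls{NEXP}$ reduces to $U$ in polynomial time. For languages in $\cls{NE}$ the reduction has output of linear length. Hence $U$ is NEXP-hard, and an algorithm that decides $U$ in time $\nu^{O(1)}$ would imply $\cls{E}=\cls{NE}$.

A \emph{few-type reduction} maps $\nu$ to an instance with the following properties.
\begin{itemize}
\item It is a yes-instance if and only if $\nu\in U$.
\item It has $O(1)$ types, and all its numbers and multiplicities are at most $\nu^{O(1)}$.
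\item Its compact encoding is computable in time polynomial in $\log\nu$.
\end{itemize}
Our reduction passes through two auxiliary problems.

\begin{definition}
\textsc{Shifted Packing}: We are given bins $1,\dots,N$ with capacities $b(r)\ge0$, and items with sizes $p_j\ge1$ and integer shifts $\Delta_j$, where $\sum_jp_j=\sum_rb(r)$ and $\sum_jp_j\Delta_j=0$. Each item must \emph{leave} some bin $r_j\in[N]$ and \emph{enter} bin $r_j+\Delta_j\in[N]$. Decide whether this can be done so that, for every $r$, the total size leaving $r$ and the total size entering $r$ both equal $b(r)$.
\end{definition}

\begin{definition}
\textsc{Budgets}: We are given processing times $p_{ij}$ and a budget $B_j\ge0$ for each client. Decide whether some solution satisfies $\sum_iC_{ij}\le B_j$ for all $j$.
\end{definition}

The type of an item is its size and shift, and in \textsc{Budgets} the type of a client includes its budget. A few-type reduction to \textsc{Shifted Packing} must also give $b$ as a function that is constant on each of $O(1)$ intervals covering $[N]$.

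\begin{theorem}\label{thm:two}
For $f\in\{L,T\}$ there is a few-type reduction to $1|rep,q=2|\max_j\sum_if_{ij}$ in which all processing times are $O(1)$. Hence both problems are NEXP-complete under the compact encoding, even if the number of types and all processing times are bounded by an absolute constant.
\end{theorem}

We prove the theorem after four lemmas. The first is the usual computation tableau, written on a single line.

\begin{lemma}\label{lem:word}
There are a fixed finite alphabet $\Sigma$ and a fixed nonempty relation $\mathcal R\subseteq\Sigma^4$ with the following property. From $\nu$ one can compute, in time polynomial in $\log\nu$, integers $\omega+1<S\le\nu^{O(1)}+O(1)$ and nonempty lists $\Lambda_1,\dots,\Lambda_S\subseteq\Sigma$ that are constant on each of five intervals. Put $(\delta_1,\delta_2,\delta_3,\delta_4)=(0,1,2,\omega+1)$ and $m=S-\omega-1$. Then $\nu\in U$ if and only if there is a word $t_1\cdots t_S$ with $t_s\in\Lambda_s$ for all $s$ and
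\begin{equation}\label{eq:window}
(t_{s+\delta_1},t_{s+\delta_2},t_{s+\delta_3},t_{s+\delta_4})\in\mathcal R\qquad\text{for all }s\in[m].
\end{equation}
\end{lemma}
\begin{proof}
Fix a nondeterministic one-tape machine that works on input $1^\nu$ and loops forever once it has verified that $\nu\in U$. For $\nu\notin U$, all its computations halt in fewer than $h=(\nu+1)^{a}$ steps, for a constant $a\ge 1$. We may assume that the head moves in every step and that the first transition is unique.

Let $\Sigma$ consist of the tape letters and the transitions. A configuration is written as a row of letters, except that the scanned cell holds the transition about to be executed. For $v\in\Sigma$, let $\bar v=v$ if $v$ is a letter, and otherwise let $\bar v$ be the letter that $v$ writes. We put $(u,v,w,z)$ in $\mathcal R$ according to the following rule. If $u$ is a right-moving transition, or failing that $w$ is a left-moving one, then $z$ is any transition applicable to its new state and the letter $\bar v$. Otherwise $z=\bar v$.

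Set $\omega=2h+\nu+2$ and $S=h\omega$. The first $\omega+1$ lists are singletons. They prescribe $h+1$ blanks, the first transition, $\nu-1$ ones, and then blanks. All later lists equal $\Sigma$.

Cut a word into $h$ rows of length $\omega$. The head cannot reach the first or last column in these rows, so it is harmless that some of the windows in~\eqref{eq:window} wrap around. By induction, the words satisfying the conditions are exactly the records of the first $h$ steps of a computation. Such a computation exists if and only if $\nu\in U$.
\end{proof}

\begin{lemma}\label{lem:pack}
There is a few-type reduction to \textsc{Shifted Packing} in which all sizes and capacities are $O(1)$.
\end{lemma}
\begin{proof}
A \emph{label} is a pair $(k,\sigma)\in[4]\times\Sigma$. We take $N=8S$ bins. The following bins are \emph{active}, and each has a family of label sets of equal cardinality.
\begin{itemize}
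\item For $s\in[S]$, bin $s$ is a \emph{cell bin}. With $J_s=\{k:s-\delta_k\in[m]\}$, its family consists of the sets $\{(k,\sigma):k\in J_s\}$ for $\sigma\in\Lambda_s$.
\item For $s\in[m]$, bin $2S+s$ is a \emph{window bin}. Its family consists of the sets $\{(k,\sigma_k):k\in[4]\}$ for $(\sigma_1,\dots,\sigma_4)\in\mathcal R$.
\end{itemize}
There are $O(1)$ labels and possible families. Assign distinct powers of ten $u_\ell$ and $u_{\mathcal F}$ to them, and let $G$ be a larger power of ten. We use two kinds of items. A \emph{wire} with label $\ell$ has size $G+u_\ell$. A \emph{filler} $(\mathcal F,F)$, where $F\in\mathcal F$, has size $G+u_{\mathcal F}+\sum_{\ell\notin F}u_\ell$. An active bin $r$ whose family $\mathcal F$ consists of sets of cardinality $e$ has capacity
\[
b(r)=(e+1)G+u_{\mathcal F}+\sum_\ell u_\ell .
\]
All other bins in $[5S]$ have capacity zero.

Since $b(r)<6G$, at most five items fit into an active bin, so adding their sizes produces no decimal carries. Comparing digits gives:
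\begin{quote}
$(*)$ A collection of items exactly fills an active bin with family $\mathcal F$ if and only if it consists of one filler $(\mathcal F,F)$ and one wire for each label in $F$.
\end{quote}

We create the items below. Each has a \emph{home route}, which determines its shift.
\begin{itemize}
\item For each active bin $r$ with family $\mathcal F$ and each $F\in\mathcal F$, we create a filler $(\mathcal F,F)$ with home route from $r$ to $r$.
\item For each $s\in[m]$ and each label $(k,\sigma)$, we create two wires with this label. One has its home route from $s+\delta_k$ to $2S+s$, and the other in the opposite direction.
\end{itemize}
For $r\in[3S]$, let $\lambda(r)$ be the total size of the items whose home route leaves $r$. It equals the total size of those whose home route enters $r$, and $\lambda(r)\ge b(r)$ by $(*)$. We set $b(5S+r)=\lambda(r)-b(r)$. These last bins will absorb the unused items.

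By construction, $\sum_jp_j=\sum_rb(r)$ and $\sum_jp_j\Delta_j=0$. The only shifts are $0$ and $\pm(2S-\delta_k)$, and all sizes and capacities are $O(1)$. The pair $(J_s,\Lambda_s)$ changes only $O(1)$ times as $s$ grows. Hence $b$ is constant on $O(1)$ intervals, and all multiplicities can be computed from the lengths of these intervals.

\emph{Correctness.} ($\Rightarrow$): Let $t$ be a word as in Lemma~\ref{lem:word}. For each $s\in[m]$ and $k\in[4]$, select the two wires created for $s$ and $(k,t_{s+\delta_k})$. At each active bin, the labels of the selected wires form a member of its family, and we select the corresponding filler. Selected items take their home routes, which by $(*)$ fills the active bins in both directions. Every other item takes its home route translated by $5S$, which fills the remaining bins.

($\Leftarrow$): Consider a solution. By $(*)$, the wires leaving cell bin $s$ have the labels $(k,t_s)$, $k\in J_s$, for some $t_s\in\Lambda_s$. The wires entering window bin $2S+s$ have labels $(k,\sigma_k)$ with $(\sigma_1,\dots,\sigma_4)\in\mathcal R$. The wire with label $(k,\sigma_k)$ has shift $\pm(2S-\delta_k)$, so it left bin $s+\delta_k$ or bin $4S+s-\delta_k$. The latter lies in $(3S,5S]$ and has capacity zero. Thus $\sigma_k=t_{s+\delta_k}$, and~\eqref{eq:window} holds.
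\end{proof}

\begin{lemma}\label{lem:walls}
There is a few-type reduction to \textsc{Budgets} with $O(1)$ days and processing times $O(1)$. Moreover, the days have colors $1$ and $2$, and every client has exactly one job of positive length in each color.
\end{lemma}
\begin{proof}
Take the instance of Lemma~\ref{lem:pack}. Let $\rho=2\max_rb(r)$, $b_1(r)=b(r)$ and $b_2(r)=b(N+1-r)$. There are two \emph{main} days, and main day $i$ has color $i$.
\begin{itemize}
\item Item $j$ becomes a client with length $p_j$ on both main days and budget $(N-\Delta_j)\rho$.
\item For $i\in\{1,2\}$, split $[N]$ into $O(1)$ intervals on which $b_i$ is constant. For each interval $\{a+1,\dots,e\}$ we create a private day of color $3-i$ and $e-a$ identical \emph{wall} clients. They have length $\rho-b_i(e)$ on main day $i$, length $\rho$ on the private day, and budget $(e+1)\rho$.
\end{itemize}
All other lengths are zero. In any solution, the walls of an interval complete at times $\rho,2\rho,\dots,(e-a)\rho$ on their private day. Their budgets therefore amount to the deadlines $e\rho,(e-1)\rho,\dots,(a+1)\rho$ on main day $i$. So for every $r\in[N]$, main day $i$ has a wall of length $\rho-b_i(r)$ with deadline $r\rho$. We call it wall $r$.

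\emph{Correctness.} ($\Rightarrow$): Given a packing, put $r_{1j}=r_j$ and $r_{2j}=N+1-r_j-\Delta_j$. On main day $i$, for $r=1,\dots,N$, process the items with $r_{ij}=r$ and then wall $r$. This wall completes at time $r\rho$. Item $j$ completes by time $(r_{ij}-1)\rho+\rho/2$, so its total is at most $(r_{1j}+r_{2j}-1)\rho=(N-\Delta_j)\rho$.

($\Leftarrow$): Suppose that all budgets are met. Let $r_{ij}$ be the least $r$ such that the items up to and including $j$ on main day $i$ have total length at most $b_i(1)+\dots+b_i(r)$. These items and walls $1,\dots,r_{ij}-1$ together have length more than $(r_{ij}-1)\rho$. By the deadlines, the last of them to complete is not a wall, so it is $j$. Hence $C_{ij}>(r_{ij}-1)\rho$, and the budget of $j$ yields
\begin{equation}\label{eq:upper}
r_{1j}+r_{2j}\le N+1-\Delta_j .
\end{equation}
For every $r$, the items with $r_{ij}>r$ have total length at least $\sum_{r'>r}b_i(r')$. Summing over $r=0,\dots,N-1$ gives
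\begin{equation}\label{eq:lower}
\sum_jp_jr_{ij}\ge\sum_r r\,b_i(r).
\end{equation}
Equality holds only if, for every $r$, the items with $r_{ij}=r$ have total length exactly $b_i(r)$.

Adding~\eqref{eq:lower} for $i=1,2$ shows that $\sum_jp_j(r_{1j}+r_{2j})\ge(N+1)\sum_jp_j$. Since $\sum_jp_j\Delta_j=0$, inequality~\eqref{eq:upper} gives the opposite bound. Thus~\eqref{eq:upper} and~\eqref{eq:lower} are all tight, and $r_j=r_{1j}$ is a valid packing.
\end{proof}

\begin{lemma}\label{lem:merge}
There is a few-type reduction to \textsc{Budgets} with two days and processing times $O(1)$.
\end{lemma}
\begin{proof}
Take the instance of Lemma~\ref{lem:walls}, and number its days of color $i$ as $0,\dots,g_i-1$. Let $H_1$ exceed every budget and the total length of every day, and let $H_2=g_1H_1$. We concatenate the days of color $i$ into a new day $i$.
\begin{itemize}
\item \emph{Segment} $z$ of day $i$ consists of the jobs of the old day $z$ of color $i$, together with as many unit jobs as are needed to bring its length to $H_i$. Each unit job belongs to a new client with budget $(z+1)H_i$ and length zero on the other day.
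\item An old client $j$ whose jobs lie in segments $z_1$ and $z_2$ gets the budget $B_j+z_1H_1+z_2H_2$.
\end{itemize}

\emph{Correctness.} ($\Rightarrow$): Process the segments in order. In each, follow the old schedule and then process the new unit jobs.

($\Leftarrow$): Suppose that, for every $z$, all jobs of segment $z$ of day $i$ complete by time $(z+1)H_i$. Since each segment has length $H_i$, segment $z$ then occupies exactly the interval $[zH_i,(z+1)H_i]$. The supposition holds on day 2 because $B_j+z_1H_1<H_2$. Consequently $C_{2j}\ge z_2H_2$ for every old client, and so $C_{1j}\le B_j+z_1H_1<(z_1+1)H_1$. Thus the supposition also holds on day 1. The orders within the segments now meet the old budgets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take the instance of Lemma~\ref{lem:merge}. For lateness, set $d_{1j}=B_j$, $d_{2j}=0$ and $K=0$.

For tardiness, set $K=\max_jB_j$. For each day, add $K$ clients who have a unit job on that day, length zero on the other day, and both due dates zero. In a $K$-fair solution these jobs fill $[0,K]$ on both days, so every other job of positive length is delayed by $K$.

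An original client with two positive jobs gets the due dates $K$ and $B_j$. An original client with one positive job gets the due date $B_j$ for that job and zero for the other. In both cases its total tardiness is $C_{1j}+C_{2j}+K-B_j$, where $C_{ij}$ refers to the schedule without the added clients. This is at most $K$ exactly when the budget is met.
\end{proof}

The same instances apply to the two-machine flow shop $F2|l_j|C_{\max}$, in which the second operation of job $j$ may start no earlier than $l_j$ time units after its first operation ends.

\begin{corollary}\label{cor:flow}
The decision version of $F2|l_j|C_{\max}$ is NEXP-complete under the compact encoding, even with $O(1)$ job types and processing times in $\{0,1,\dots,O(1)\}$.
\end{corollary}
\begin{proof}
In Lemma~\ref{lem:merge}, let $M=\max_jB_j$ and $l_j=M-B_j$. Run day 1 on machine 1 forward from time zero, and day 2 on machine 2 backward from time $M$. Every schedule of makespan at most $M$ can be shifted into this form. The delay of job $j$ is respected if and only if $C_{1j}+l_j\le M-C_{2j}$, which is its budget constraint.
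\end{proof}

\section{Hardness of $1|rep|\max_j\sum_i C_{ij}$ and $1|rep|\max_j\sum_i W_{ij}$ on three days}\label{sec:three}
Without due dates, all clients face the same threshold. We use a third day to give them different budgets: the smaller the budget of a client, the longer it is forced to wait on that day.

\begin{theorem}\label{thm:three}
For $f\in\{C,W\}$ there is a few-type reduction to $1|rep,q=3|\max_j\sum_if_{ij}$. Hence both problems are NEXP-complete under the compact encoding, even if the number of types is bounded by an absolute constant.
\end{theorem}
\begin{proof}
Take the instance of Lemma~\ref{lem:merge}, and call its $n$ clients \emph{original}. If $f=W$, subtract $p_{1j}+p_{2j}$ from each budget, so that in both cases the budgets bound $f_{1j}+f_{2j}$. If a budget becomes negative, we output a fixed no-instance.

Group the original clients into classes $1,\dots,g$ of equal budget, in decreasing order of budget. Note that $g=O(1)$. On day 3, a client of class $k$ has length $(n+1)^{k-1}$. Let $D_k$ be the total length on day 3 of classes $1,\dots,k$, with $D_0=0$ and $D=D_g$. Then $D_{k-1}<(n+1)^{k-1}$.

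Next, let $Q=(2n+1)(D+1)$. Replace every length $p$ on days 1 and 2 by $Qp+D+1$, and every budget $B$ by $QB+Q-1$. In any two-day solution, the new cost of a client is $Q$ times its old cost, plus a term between $0$ and $2n(D+1)=Q-1-D$. So the answer is unchanged, and two further properties hold.
\begin{itemize}
\item[(a)] Every original job on days 1 and 2 is longer than $D$.
\item[(b)] In a yes-instance, all budgets can be met with $D$ to spare.
\end{itemize}
Let $\kappa_1>\dots>\kappa_g$ be the new budgets. Let $P_i$ be the total length of the original jobs on day $i\in\{1,2\}$, and put $\kappa_0=\kappa_1+P_1+P_2$.

We add \emph{gate} clients $z_1,\dots,z_g$, where $z_k$ has length $\kappa_{k-1}-\kappa_k$ on day 3. Let $\mathcal O_3$ be the sequence
\[
z_1,\ \text{class }1,\ z_2,\ \text{class }2,\ \dots,\ z_g,\ \text{class }g .
\]
Its length on day 3 is $P_3=\kappa_0-\kappa_g+D$. Let $\tau_k$ be the cost of $z_k$ on day 3 when that day starts with $\mathcal O_3$, and let $\tau_0=\kappa_0-P_2$. The numbers $\kappa_0$, $P_i$ and $\tau_k$ all lie between $0$ and $Z=\kappa_0+D$. Set $H=5Z$.

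The rest of the construction depends on $f$. In both cases $z_k$ has length $\alpha_k$ on day 1 and $\beta_k$ on day 2, and $A=\alpha_0+\dots+\alpha_g$. Triples give the lengths on the three days. We also specify a \emph{reference solution}, in which $\mathcal O_1$ and $\mathcal O_2$ are schedules of the original clients.
\begin{itemize}
\item If $f=C$, let $\alpha_k=(k+2)H$ for $0\le k\le g$ and $\beta_k=\alpha_{k-1}+\tau_{k-1}-\tau_k$ for $1\le k\le g$. Set $K=A+H+\kappa_0$ and add the clients
\[
x=(\alpha_0,\ 0,\ H+\kappa_0-P_3),\qquad y=(0,\ H,\ A-H).
\]
The three days of the reference solution are
\[
(z_g,\dots,z_1,x,\mathcal O_1),\qquad(y,\mathcal O_2,z_1,\dots,z_g),\qquad(\mathcal O_3,x,y).
\]
\item If $f=W$, let $\alpha_k=(g+1-k)H$ for $0\le k\le g$, let $\beta_k=\alpha_{k+1}+\tau_k-\tau_{k+1}$ for $0\le k<g$, and let $\beta_g=H$. Set $K=A+\kappa_0$ and add the clients
\[
x=(\alpha_0,\ 0,\ K+1),\qquad y=(K+1,\ \alpha_0+\beta_0,\ 0),\qquad v=(0,\ 0,\ \alpha_0+\kappa_0-P_3).
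\]
The three days of the reference solution are
\[
(z_g,\dots,z_1,x,\mathcal O_1,y),\qquad(\mathcal O_2,y,z_1,\dots,z_g),\qquad(\mathcal O_3,v,x).
\]
\end{itemize}
In both cases $\alpha_k\ge5Z$ and $\beta_k\ge4Z$. We have added at most $g+3$ types, and all numbers are $\nu^{O(1)}$ because $g=O(1)$. The compact encoding is obtained by $O(1)$ arithmetic operations.

\emph{Correctness.} We first compute the costs of the new clients in the reference solution. On days 1 and 2, gate $z_k$ has cost
\[
\Big(A-\sum_{l=0}^{k-1}\alpha_l\Big)+\Big(H+P_2+\sum_{l=1}^{k}\beta_l\Big)
\quad\text{or}\quad
\Big(A-\sum_{l=0}^{k}\alpha_l\Big)+\Big(P_2+\alpha_0+\sum_{l=0}^{k-1}\beta_l\Big),
\]
for $f=C$ and $f=W$ respectively. Both expressions telescope to $K-\tau_k$, so every gate has total cost exactly $K$. Client $x$ also has total cost exactly $K$, and so does $y$ if $f=C$. If $f=W$, then $y$ and $v$ have costs $A+P_1+P_2\le K$ and $P_3\le K$.

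($\Rightarrow$): Choose $\mathcal O_1$ and $\mathcal O_2$ as in (b). On days 1 and 2 together, the new jobs delay each original client by $K-\kappa_0$. On day 3, a client of class $k$ completes by time $\kappa_0-\kappa_k+D$. Its total cost is therefore at most
\[
(K-\kappa_0)+(\kappa_k-D)+(\kappa_0-\kappa_k+D)=K .
\]

($\Leftarrow$): Let $\pi$ be a $K$-fair solution. We establish three properties of $\pi$.

\begin{lemma}\label{lem:y}
On day 2, $y$ precedes every gate.
\end{lemma}
\begin{proof}
Let $f=C$. The jobs of $x$ and $y$ on day 3 have total length $K-H-P_3$. If $y$ preceded $x$ on that day, then $x$ would have cost at least $2H+K-H-P_3>K$. So $y$ follows $x$ on day 3, and must complete by time $H+P_3$ on day 2. Since $\beta_k>P_3$, no gate precedes it there.

Let $f=W$. A job longer than $K$ is last on its day. Hence $y$ waits at least $A=K-\kappa_0$ on day 1. Since $\beta_k>\kappa_0$, no gate precedes it on day 2.
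\end{proof}

\begin{lemma}\label{lem:gates}
The order $z_g,\dots,z_1,x$ holds on day 1, and the order $z_1,\dots,z_g$ holds on day 2.
\end{lemma}
\begin{proof}
If the original jobs are ignored, the reference cost of $z_k$ on days 1 and 2 is
\begin{equation}\label{eq:gamma}
\Gamma_k=K-\tau_k-P_2\ge K-2Z .
\end{equation}
Assume inductively that $z_{k-1},\dots,z_1$ are the last gates on day 1 and that $z_1,\dots,z_{k-1}$ are the first gates on day 2. Let $z_l$ be the last of the remaining gates on day 1. Let $\mu$ be the total length of the other remaining gates that precede $z_l$ on day 2. By Lemma~\ref{lem:y}, the cost of $z_l$ is at least $\Gamma_k+\mu+\eta$, where $\eta=\beta_l-\beta_k$ if $f=C$ and $\eta=\alpha_k-\alpha_l$ if $f=W$.

If $l>k$, then $\eta\ge H-2Z=3Z$, and this cost exceeds $K$. So $l=k$ and $\eta=0$. If $\mu>0$, then $\mu\ge4Z$, and the cost again exceeds $K$. This completes the induction. Finally, $x$ follows $z_1$ on day 1 because $\Gamma_1+\alpha_0>K$.
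\end{proof}

\begin{lemma}\label{lem:orig}
Every original client follows $x$ on day 1. If $f=C$, it also follows $y$ on day 2.
\end{lemma}
\begin{proof}
Let $f=W$. Client $x$ is last on day 3 and follows all gates on day 1. This already gives it the cost $K$, so no original job precedes it on day 1.

Let $f=C$. By~\eqref{eq:gamma}, every gate has cost at most $2Z$ on day 3. It therefore precedes $x$, whose length on that day is at least $4Z$. We saw in Lemma~\ref{lem:y} that $x$ precedes $y$ on day 3. Thus the costs of $x$ and $y$ on day 3 are at most $D$ below their reference values. An original job placed before $x$ on day 1, or before $y$ on day 2, would by (a) put the cost of that client on that day more than $D$ above its reference value. Both clients have reference total $K$, so this is impossible.
\end{proof}

By Lemmas~\ref{lem:gates} and~\ref{lem:orig}, the new jobs delay every original client by at least $K-\kappa_0$ on days 1 and 2, without counting any gate on day 2. Since $\beta_k>\kappa_0$, all original clients precede all gates on day 2. Hence $z_k$ has cost at least $\Gamma_k+P_2=K-\tau_k$ on days 1 and 2. On day 3 it must then complete no later than in the reference solution, that is, by time $\kappa_0-\kappa_k+D_{k-1}$.

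Now let $j$ be a client of class $k$. The jobs of $z_1,\dots,z_k$ and $j$ on day 3 have total length $\kappa_0-\kappa_k+(n+1)^{k-1}$. This exceeds the deadlines just derived for $z_1,\dots,z_k$. So $j$ is the last of these jobs, and it waits at least $\kappa_0-\kappa_k$. If we delete the new clients and day 3 from $\pi$, the remaining cost of $j$ is at most
\[
K-(K-\kappa_0)-(\kappa_0-\kappa_k)=\kappa_k .
\]
Thus all budgets are met.
\end{proof}

Theorems~\ref{thm:two} and~\ref{thm:three} extend to any larger fixed $q$ by adding days on which all data are zero. Since $\cls{NP}\neq\cls{NEXP}$~\cite{SFM}, they answer Question 2 in the negative, with no complexity assumption.

\begin{corollary}
Under the compact encoding, the restricted problems of Theorems~\ref{thm:two} and~\ref{thm:three} are not in $\cls{NP}$.
\end{corollary}

\section{An algorithm for $1|rep|\max_j\sum_i W_{ij}$ on two days}\label{sec:dp}
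The third day in Theorem~\ref{thm:three} is needed. For completion times this follows from~\cite{HMNPS}. For waiting times it follows from the next theorem, which together with Theorem~\ref{thm:two} answers Question 3.

\begin{theorem}\label{thm:dp}
With $\gamma$ client types, $1|rep,q=2|\max_j\sum_iW_{ij}$ can be solved with $\gamma^{O(1)}\cdot\min\{(n+1)^{2\gamma},3^n\}$ arithmetic operations.
\end{theorem}
\begin{proof}
Put $s_j=W_{1j}$ and $e_j=K-W_{2j}$. A solution is $K$-fair if and only if $s_j\le e_j$ for all $j$. We build day 1 from the front by \emph{opening} clients, and day 2 from the back by \emph{closing} them. A state consists of the set $X$ of opened clients, the set $Y\subseteq X$ of closed clients, and the client $\ell$ that was opened last. There are two kinds of moves.
\begin{itemize}
\item Any client outside $X$ may be opened.
\item A client $j\in X\setminus Y$ may be closed if
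\[
\sum_{k\in X\setminus\{\ell\}}p_{1k}\ \le\ K-\sum_{k\notin Y\cup\{j\}}p_{2k},
\]
that is, if $s_\ell\le e_j$.
\end{itemize}

\emph{Correctness.} A sequence of moves that closes all clients defines a solution with $s_j\le s_\ell\le e_j$ at each closing, so this solution is $K$-fair. Conversely, in a $K$-fair solution the values $s_j$ are nondecreasing along day 1, and the values $e_j$ are nondecreasing along the reverse of day 2. Merge the two sequences by value, putting openings first in ties. Each client is then opened before it is closed, and each closing satisfies $s_\ell\le e_j$.

The rules depend only on the number of clients of each type in $X$ and in $Y$, and on the types of $\ell$ and $j$. If the multiplicities are $n_1,\dots,n_\gamma$, this leaves $O\big(\gamma\prod_k\binom{n_k+2}{2}\big)$ states, each with at most $2\gamma$ moves. Since $\binom{n_k+2}{2}\le\min\{(n+1)^2,3^{n_k}\}$, a graph search gives the stated bound.
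\end{proof}

\section{Complexity under the standard encoding}\label{sec:std}
We now answer Question 1. We use three known results. A language is \emph{tally} if it is a subset of $1^*$.
\begin{itemize}
\item $\cls{E}=\cls{NE}$ if and only if every tally language in $\cls{NP}$ is in $\cls{P}$ (Book~\cite{Book}).
\item If a tally language is NP-hard under many-one reductions, then $\cls{P}=\cls{NP}$ (Berman~\cite{Ber}).
\item Given $w\in\mathbb Q^r$ and a positive integer $M$, one can find in polynomial time a vector $\bar w\in\mathbb Z^r$ with $\|\bar w\|_\infty\le2^{4r^3}M^{r(r+2)}$ such that $\operatorname{sign}(w\cdot a)=\operatorname{sign}(\bar w\cdot a)$ for all $a\in\mathbb Z^r$ with $\|a\|_1\le M-1$ (Frank and Tardos~\cite{FT}).
\end{itemize}

\begin{theorem}\label{thm:std}
There is a constant $c$ with the following property. Fix $\gamma\ge c$, and fix either $f\in\{C,W\}$ and $q\ge3$, or $f\in\{L,T\}$ and $q\ge2$. For $1|rep|\max_j\sum_if_{ij}$ with $q$ days and at most $\gamma$ types, under the standard encoding, the following are equivalent:
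\begin{enumerate}
\item[(i)] the problem has a polynomial-time algorithm;
\item[(ii)] the problem has a pseudo-polynomial-time algorithm;
\item[(iii)] $\cls{E}=\cls{NE}$.
\end{enumerate}
Moreover, the problem is not NP-hard under many-one reductions unless $\cls{P}=\cls{NP}$. For $f\in\{L,T\}$, all of this remains true under the additional restriction $p_{ij}\le c$.
\end{theorem}
\begin{proof}
Let $c$ bound the numbers of types in Theorems~\ref{thm:two} and~\ref{thm:three} and the processing times in Theorem~\ref{thm:two}. Clearly (i) implies (ii). A few-type reduction yields an instance of size $\nu^{O(1)}$ even when it is written out in unary. Hence (ii) lets us decide $U$ in time $\nu^{O(1)}$, which implies (iii).

For the remaining claims, we reduce the problem in polynomial time to a tally language in $\cls{NP}$. Let $w$ be the vector of the at most $2q\gamma+1$ processing times, due dates and threshold that describe the types of an instance. Whether a given solution is $K$-fair depends only on the signs of products $w\cdot a$ with integer vectors $a$ satisfying $\|a\|_1\le q(n+1)+1$. For tardiness, this is because $\sum_iT_{ij}\le K$ holds exactly when $\sum_{i\in I}L_{ij}\le K$ for every $I\subseteq[q]$.

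The algorithm of Frank and Tardos thus gives an equivalent instance whose numbers are $n^{O(1)}$. It preserves the sign of each entry, so the data remain nonnegative. The compact encoding of this instance has $O(\log n)$ bits. We read it as an integer $\xi=n^{O(1)}$ and output $1^\xi$. The set of strings $1^\xi$ for which $\xi$ encodes a yes-instance is in $\cls{NP}$, since such an instance has at most $\xi$ clients. Book's theorem now shows that (iii) implies (i), and Berman's theorem gives the claim about NP-hardness.
\end{proof}

\section{Summary and Open Questions}\label{sec:sum}
We have classified fair repetitive scheduling with a fixed number of client types. On one day, and on two days with completion or waiting times, the problem is polynomial in the standard encoding for every fixed number of types. In every other case, a sufficiently large constant number of types makes it NEXP-complete in the compact encoding. In the standard encoding, these cases are polynomial if and only if $\cls{E}=\cls{NE}$.

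In particular, unless $\cls{E}=\cls{NE}$, the three-day completion time problem and the two-day tardiness problem of~\cite{KPS} have no pseudo-polynomial algorithm even for a constant number of types. Their two-day waiting time problem, on the other hand, is polynomial under this restriction.

Several questions are left open.
\begin{itemize}
\item The processing times in Theorem~\ref{thm:three} grow polynomially with the number of clients. Can they be bounded by a constant, as in Theorem~\ref{thm:two}?
\item Our constants come from a universal machine and are large. How many types are really needed?
\item Our reductions use day-dependent processing times. Do the results hold when $p_{ij}=p_j$?
\item Theorem~\ref{thm:dp} is polynomial in $n$ but not in $\log n$. What is the complexity of the two-day waiting time problem with a fixed number of types under the compact encoding?
\end{itemize}

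\end{document}
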